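\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{framed}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\qfb}{q_{\mathrm{fb}}}
\newcommand{\qtot}{q_{\mathrm{tot}}}
\newcommand{\Esq}{E_{\mathrm{sq}}}

\begin{document}
\sloppy

\centerline{\Large\bf Smooth Entropies Do Not Determine the Cost of}
\centerline{\Large\bf One-Shot Quantum State Redistribution}
\begin{center}
Claude\\
Autonomous unpublished manuscript
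\end{center}

\begin{abstract}
Quantum state redistribution moves the $C$ part of a pure state on $ABCR$ from Alice, who keeps $A$, to Bob, who has $B$. Berta, Christandl and Touchette bounded its one-shot cost from both sides by smooth entropies, and asked for a tight characterization. We show that no bounds of this kind can close the gap. For every $\epsilon\in(0,1/2]$ and arbitrarily large $|C|$, we construct two states whose smooth min- and max-entropies and max-informations agree exactly, for all groupings of the four systems and all smoothing parameters. One of them can be redistributed with error $\epsilon$ using neither communication nor entanglement. The other requires $\log|C|-O(\log(1/\epsilon))$ qubits, even with error $1-\epsilon$, arbitrary entanglement and free feedback. The same gap occurs for the total cost in qubits and ebits. For $n$ copies of a fixed pair of such states, the costs differ by $\Omega(\sqrt n)$ and the strong converse exponents differ. We also give states that have zero cost at any prescribed positive error, but on which the later achievability bounds of Anshu {\it et al.} are at least $\log|C|-5$. These states show that minimizing a subadditive function over a ball cannot characterize the cost either. Finally, the smooth conditional max-information, which was proposed for this purpose, stays bounded on tensor powers of certain states of nearly maximal rate.
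\end{abstract}

\section{Introduction}

Let $\rho^{ABCR}$ be a pure state, of which Alice has $AC$, Bob has $B$, and neither has access to the reference $R$. In quantum state redistribution they have to bring $C$ to Bob's side while approximately preserving the global state. The question is how many qubits they must send, and how much entanglement they must use.

For many independent and identical (iid) copies the answer is entropic. By the work of Luo, Devetak and Yard~\cite{LD09,DY08,YD09}, a qubit rate $q$ and an ebit rate $e$ suffice exactly when
\begin{align}
q\geq\frac12I(C;R|B)_\rho\quad\mathrm{and}\quad e+q\geq H(C|B)_\rho\,,
\end{align}
where $H(C|B)=H(BC)-H(B)$ and $I(C;R|B)=H(C|B)-H(C|BR)$.

For a single copy one expects smooth entropies to take over this role. Berta, Christandl and Touchette~\cite{BCT16}, and independently Datta, Hsieh and Oppenheim~\cite{DHO16}, achieve error $O(\epsilon)$ with
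\begin{align}\label{eq:upper}
q\leq\frac12\Big[H_{\max}^\epsilon(C|B)_\rho-H_{\min}^\epsilon(C|BR)_\rho\Big]+O\big(\log(1/\epsilon)\big)\,.
\end{align}
Among the converse bounds of~\cite{BCT16} for error $\epsilon$ is
\begin{align}\label{eq:lower}
q\geq\frac12\Big[I_{\max}^{\epsilon+\epsilon'}(R:BC)_\rho-I_{\max}^{\epsilon'}(R:B)_\rho\Big]\,,
\end{align}
and there are similar bounds for $e+q$. On $n$ copies, \eqref{eq:upper} and~\eqref{eq:lower} agree up to $O(\sqrt n)$. On one copy, \eqref{eq:upper} can be loose already for trivial $B$, but there a change of entropy measure repairs it: the smooth max-information is essentially tight for state splitting and merging~\cite{BCR11,ABJT20}. Accordingly, \cite[Section 6]{BCT16} asks for a tight characterization in general, and proposes to look for a link with a smooth version of the conditional max-information of~\cite{BSW15}.

Anshu, Devabathini and Jain~\cite{ADJ17} found a tight expression that optimizes over auxiliary registers and unitaries. Among explicit bounds, \eqref{eq:upper} was improved by Anshu, Jain and Warsi~\cite{AJW18}, and again by Anshu, Bab Hadiashar, Jain, Nayak and Touchette~\cite{ABJNT23} using quantum Markov chains. For the strong converse exponent there are bounds by differences of R\'enyi entropies~\cite{LWD16}. These need not be tight, and an exact formula was recently obtained by George, Berta and Tomamichel~\cite{GBT26} for the task with non-signalling assistance and feedback. To our knowledge, none of these works rules out that some better combination of smooth entropies gives the one-shot cost.

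In this paper we rule this out. We construct pairs of states $\rho_0,\rho_1$, called \emph{twins}, that become equivalent under local unitaries as soon as any two of the four systems are joined. All conditional entropies and mutual informations between groups of systems, smooth or R\'enyi, then agree exactly. Nevertheless (Theorem~\ref{th:twins} and Corollary~\ref{cor:gap}),
\begin{align}
q=e=0\ \text{ suffices for $\rho_0$}\,,\qquad q\geq\log|C|-O\big(\log(1/\epsilon)\big)\ \text{ is needed for $\rho_1$}\,.
\end{align}
The first statement holds at error $\epsilon$. The second holds even at error $1-\epsilon$, with arbitrary entanglement and free feedback, and there is a corresponding bound on the total cost. So for these states the smooth entropies say almost nothing beyond $0\leq q\leq\log|C|$. The obstruction persists for iid sources: these quantities determine neither the second-order term nor the strong converse exponent (Theorem~\ref{th:iid}). In particular, the order $\sqrt n$ of the gap in~\cite{BCT16} is the best possible for bounds of this kind.

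We then treat three kinds of expressions that involve further optimizations. The bounds of~\cite{AJW18,ABJNT23} are within five qubits of $\log|C|$ on a state of zero cost (Theorem~\ref{th:markov}). If the minimum of a subadditive function over a ball is an upper bound on the cost, then on that state it is $\Omega(\log|C|)$ for every fixed radius below one (Theorem~\ref{th:subadd}). The smooth conditional max-information has no asymptotic equipartition property and gives no upper bound on the cost (Theorem~\ref{th:imax}), so the link proposed in~\cite{BCT16} fails.

Our states are built from the shift-register form of embezzlement~\cite{vDH03} due to Leung, Toner and Watrous~\cite{LTW13}. A related way of saving communication appears in~\cite{HL11}. Sutter and Renner~\cite{SR18} observed that a recovery map that disturbs $B$ can do much better than the conditional mutual information suggests, and our protocol for $\rho_0$ is an instance of this. The new point is that the effect can be switched off without changing any of the entropies.

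Section~\ref{sec:prel} fixes notation and Section~\ref{sec:embezzle} gives the protocols. The twins are constructed in Section~\ref{sec:twins}, and the converse bounds for them are proved in Section~\ref{sec:converse}. Section~\ref{sec:optimized} deals with optimized bounds, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prel}

Hilbert spaces are finite-dimensional and logarithms are binary. Superscripts name systems, identity factors are often omitted, and states are normalized unless said otherwise. We write $\pi^X=I^X/|X|$, and $\Phi=\proj{\Phi}$ with $\ket{\Phi}=d^{-1/2}\sum_{i=1}^d\ket{ii}$. The fidelity is $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. The purified distance $P=\sqrt{1-F^2}$ satisfies $\frac12\|\rho-\sigma\|_1\leq P(\rho,\sigma)$.

\subsection{Entropy Measures}

The max-relative entropy and the hypothesis testing relative entropy are
\begin{align}
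D_{\max}(\rho\|\sigma)&:=\log\inf\{\lambda:\rho\leq\lambda\sigma\}\,,\\
D_H^\delta(\rho\|\sigma)&:=-\log\min\{\Tr[T\sigma]:0\leq T\leq I,\ \Tr[T\rho]\geq1-\delta\}\,.
\end{align}
With infima over states $\sigma^Y$, one sets
\begin{align}
H_{\min}(X|Y)_\rho&:=-\inf_\sigma D_{\max}(\rho^{XY}\|I^X\otimes\sigma^Y)\,,\\
I_{\max}(X:Y)_\rho&:=\inf_\sigma D_{\max}(\rho^{XY}\|\rho^X\otimes\sigma^Y)\,,
\end{align}
and $H_{\max}(X|Y):=-H_{\min}(X|Z)$ for a purifying system $Z$. The smooth versions optimize over sub-normalized states within purified distance $\epsilon$, as in~\cite[Section 2]{BCT16}. We only use that they are invariant under local unitaries $U^X\otimes U^Y$.

\subsection{Protocols and Costs}

We use the models of~\cite[Definitions 1 and 2]{BCT16}. Alice and Bob start from $\rho^{ABCR}$ and an independent shared entangled state. They apply local isometries, exchange finitely many quantum messages, and discard some registers. The error is the purified distance of the output from $\rho^{ABCR}$, with $C$ now at Bob's side. We consider three optimal costs at error $\epsilon$.
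\begin{itemize}
\item $q^\epsilon(\rho)$ counts the qubits in a single message from Alice to Bob, with arbitrary entanglement.
\item $\qfb^\epsilon(\rho)$ counts the qubits sent from Alice to Bob in any number of messages, with arbitrary entanglement and free messages from Bob to Alice. Thus $\qfb^\epsilon\leq q^\epsilon$.
\item $\qtot^\epsilon(\rho)$ counts the qubits sent in both directions plus the net number of ebits consumed. Here the shared state consists of ebits, and returned ebits are part of the target state.
\end{itemize}
The cost of a state on $BCR$ is that of a purification by $A$. The strong converse of~\cite[Theorem 6]{BCT16} gives, for every $\rho$ and every $\epsilon<1$,
\begin{align}\label{eq:strong}
\liminf_{n\to\infty}\frac1n\,\qfb^\epsilon(\rho^{\otimes n})\geq\frac12I(C;R|B)_\rho\,.
\end{align}

\section{Embezzling Approach to State Redistribution}\label{sec:embezzle}

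Think of a row of qudits, each maximally entangled with the reference. Bob has the first $s-1$ of them, the next is $C$, and Alice has the rest. Delivering $C$ moves the boundary by one step. If $s$ is in a wide superposition, recorded by Alice and Bob but not by the reference, then the states before and after delivery are almost the same up to bookkeeping.

To make this precise, fix $d\geq2$ and a finite set $J$ of \emph{items}. For $j\in J$ the reference has a register $R_j\cong\mathbb C^d$, and Alice and Bob have \emph{slots} $A_j,B_j\cong\mathbb C^d\oplus\mathbb C\ket{\perp}$. Let $C_0\cong\mathbb C^d$. For $S\subset J$ and $c\in J\setminus S$ put
\begin{align}
\ket{\chi(S,c)}:=\ket{\Phi}^{C_0R_c}\ket{\perp}^{A_c}\ket{\perp}^{B_c}\otimes\bigotimes_{j\in S}\ket{\perp}^{A_j}\ket{\Phi}^{B_jR_j}\otimes\bigotimes_{j\notin S\cup\{c\}}\ket{\Phi}^{A_jR_j}\ket{\perp}^{B_j}\,.
\end{align}
A party \emph{holds} item $j$ if it has the register entangled with $R_j$. Our states are superpositions of such vectors, indexed by a label that is stored in registers $L_A$ and $L_B$. A party with a copy of the label can rearrange the items it holds in a label-dependent way, create or erase further copies of the label, and change the label by an injective map. Each of these steps is an isometry on the support of its local state.

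\begin{definition}[Conveyor State]\label{def:conveyor}
For $d,N\geq2$ let $J=\{1,\dots,N\}$ and $g_s:=\sqrt{\frac2{N+1}}\sin\frac{\pi s}{N+1}$. The conveyor state is
\begin{align}
\ket{\psi}^{ABCR}:=\sum_{s=1}^Ng_s\ket{s}^{L_A}\ket{s}^{L_B}\ket{\chi(\{1,\dots,s-1\},s)}\,,
\end{align}
where $A=L_AA_1\cdots A_N$, $B=L_BB_1\cdots B_N$, $C=C_0$ and $R=R_1\cdots R_N$.
\end{definition}

The sine profile is the one familiar from optimal clocks~\cite{BDM99}. We have $\sum_sg_s^2=1$. From $g_0=g_{N+1}=0$ and $g_{s-1}+g_{s+1}=2g_s\cos\frac\pi{N+1}$ we get
\begin{align}\label{eq:cos}
\sum_{s=2}^Ng_sg_{s-1}=\cos\frac\pi{N+1}\,.
\end{align}
The marginal $\psi^{BCR}$ is block diagonal in $L_B$, so $H(C|B)_\psi=\log d$ and $I(C;R|B)_\psi=2\log d$. Both values are the largest possible.

\begin{proposition}[Achievability without Communication]\label{prop:free}
The conveyor state can be redistributed with error at most $\sin\frac\pi{N+1}$, using no communication and no shared entanglement.
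\end{proposition}

\begin{proof}
Alice and Bob run the following protocol, coherently in their copies of $s$.
\begin{framed}
\noindent\textbf{Protocol for input $\psi^{ABCR}$}
\begin{enumerate}
\item If $s\geq2$, Alice moves the content of $C$ into her empty slot $A_s$ and replaces $s$ by $s-1$.
\item If $s\geq2$, Bob moves the content of $B_{s-1}$ into his output register $C$ and replaces $s$ by $s-1$.
\item Each party sets a flag, to $0$ if $s\geq2$ and to an orthogonal state otherwise, and discards it.
\end{enumerate}
\end{framed}
For $s\geq2$, branch $s$ of the input becomes branch $s-1$ of the target, with both flags $0$. Before the flags are discarded, the overlap with $\ket{\psi}\ket{00}$ is therefore given by~\eqref{eq:cos}.
\end{proof}

For many copies of a short conveyor, the fluctuations of the labels provide the wide superposition.

\begin{proposition}[Achievability for Tensor Powers]\label{prop:powers}
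Let $N=2$, $\epsilon\in(0,1)$ and $m=\lfloor\epsilon^2\sqrt n/2\rfloor$. Then $\psi^{\otimes n}$ can be redistributed with error at most $\epsilon$, using one message of $(n-m)\log d$ qubits and no shared entanglement.
\end{proposition}

\begin{proof}
All labels $s\in\{1,2\}^n$ have amplitude $2^{-n/2}$. List them as $s^{(1)},\dots,s^{(2^n)}$ in order of non-decreasing weight $|s|=\sum_is_i$, and let $K=m\binom n{\lfloor n/2\rfloor}$. Any $m$ weight classes contain at most $K$ labels. Hence $|s^{(k-K)}|\leq|s^{(k)}|-m$ for all $k>K$.

For $k>K$, the parties turn branch $s=s^{(k)}$ of the input into branch $s'=s^{(k-K)}$ of the target. In copy $i$, Bob holds the first $s_i-1$ items and needs the first $s_i'$. As $s_i'\geq1\geq s_i-1$, he gives up nothing, and in total he lacks $n+|s'|-|s|\leq n-m$ items. Alice sends these in a fixed order, padded with a fixed pure state. Bob unpacks them, which leaves the message register in a fixed state, and both change the label to $s'$. Branches with $k\leq K$ are flagged as before. The fidelity is at least $1-K2^{-n}\geq1-m/\sqrt n$, so the squared error is at most $2m/\sqrt n\leq\epsilon^2$.
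\end{proof}

\section{Twin States}\label{sec:twins}

We first say in which sense our two states look the same.

\begin{definition}[Twins]\label{def:twins}
Pure states $\rho_0,\rho_1$ on $ABCR$ are twins if the following two conditions hold.
\begin{enumerate}
\item[(T1)] For each of the six ways of splitting $A,B,C,R$ into a pair $X$ and two single systems $Y,Z$, there are unitaries with $\ket{\rho_1}=(U^X\otimes U^Y\otimes U^Z)\ket{\rho_0}$.
\item[(T2)] We have $\rho_1^{BC}=\rho_0^{BC}$, $\rho_1^{BR}=\rho_0^{BR}$, and $\rho_1^{BCR}=U\rho_0^{BCR}U^\dagger$ for a unitary $U$ on $BR$ that commutes with $\rho_0^B$, $\rho_0^{BC}$ and $\rho_0^{BR}$.
\end{enumerate}
A function of pure states on $ABCR$ is called entropic if it takes equal values on twins.
\end{definition}

The relation is reflexive, symmetric and preserved under tensor products. The class of entropic functions is large.

\begin{lemma}[Entropic Functions]\label{lem:entropic}
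The following are entropic, and so is every function of any collection of them.
\begin{enumerate}
\item[(a)] For disjoint groups $X,Y$ of the four systems, any function of $\rho^{XY}$ that is invariant under $U^X\otimes U^Y$.
\item[(b)] Any $\mathbb D(\rho^{BCR}\|G)$, where $\mathbb D$ is invariant under conjugating both arguments by the same unitary, and $G$ is formed from $\rho^B,\rho^{BC},\rho^{BR}$ by linear combinations, products and functional calculus.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), one of $X$, $Y$ and the complement of $XY$ contains two systems. Apply (T1) to that pair. The resulting unitary is a product over $X$, $Y$ and the complement. For (b), the operator $G$ is the same for both twins and commutes with the unitary in (T2).
\end{proof}

Part (a) covers $H_{\min}^\epsilon$, $H_{\max}^\epsilon$ and $I_{\max}^\epsilon$ for all $\epsilon$, and hence the bounds in~\cite[Theorem 3 and Propositions 1--4]{BCT16}. It covers the partially smoothed~\cite{ABJT20}, R\'enyi and hypothesis testing variants. It even covers the exact costs of the two state merging tasks into which~\cite{Opp08,BCT16} decompose redistribution. Part (b) covers divergences, smooth or not, from the Petz-recovered state and its rotations, and the non-optimized R\'enyi conditional mutual informations of~\cite{BSW15,RAW26}.

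\begin{theorem}[Twins with Extreme Costs]\label{th:twins}
For all $d,N\geq2$ there are twins $\rho_0,\rho_1$ with $|C|=dN^2$ and the following properties. The state $\rho_0$ can be redistributed with error at most $\sin\frac\pi{N+1}$, using no communication and no shared entanglement. For every $\epsilon\in[0,1)$, the state $\rho_1$ satisfies
\begin{align}
\qfb^\epsilon(\rho_1)&\geq\log d-\frac12\log\frac1{1-\epsilon^2}\,,\label{eq:twinq}\\
\qtot^\epsilon(\rho_1)&\geq\log d-4\log N-\log\frac1{1-\epsilon^2}\,.\label{eq:twintot}
\end{align}
\end{theorem}

The idea is to give Bob an interval of items with both endpoints in superposition. In $\rho_0$ he is to extend it on the left, and in $\rho_1$ on the right. The two results differ by a translation, which is a unitary on the reference. A third row of items acts as a counterweight to the right endpoint, so that only the left endpoint can be moved for free.\medskip

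\begin{proof}
Let $J=\{x_i,y_i,z_i:1\leq i\leq N\}$. For a label $w=(s,t)\in\{1,\dots,N\}^2$ put $g_w:=g_sg_t$ and
\begin{align}
S_w:=\{x_i:i<s\}\cup\{y_i:i<t\}\cup\{z_i:i>t\}\,,\qquad c_w^0:=x_s\,,\qquad c_w^1:=y_t\,.
\end{align}
The system $C=L_CC_0$ now carries a third copy of the label. For $b\in\{0,1\}$ define
\begin{align}\label{eq:twins}
\ket{\rho_b}:=\sum_wg_w\ket{w}^{L_A}\ket{w}^{L_B}\ket{w}^{L_C}\ket{\chi(S_w,c_w^b)}\,.
\end{align}

\emph{Pairs that contain $R$.} For $L\in\{L_A,L_B,L_C\}$, let $W_L$ swap $R_{x_s}$ and $R_{y_t}$ controlled on $L$. Let $V$ swap $A_{x_s}$ and $A_{y_t}$ controlled on $L_A$. Since neither $x_s$ nor $y_t$ lies in $S_w$, we have
\begin{align}\label{eq:swap}
\ket{\rho_1}=W_LV\ket{\rho_0}
\end{align}
for each of the three choices of $L$. This is (T1) for the pairs $AR$, $BR$ and $CR$.

\emph{Pairs that do not contain $R$.} Now $A,B,C$ are split into two groups, both of which have the label. Suppose that the first group holds the set of items $M_w^b$ in branch $w$ of $\rho_b$. Rearranging within each group brings $\ket{\rho_b}$ into the form
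\begin{align}\label{eq:normal}
\sum_wg_w\ket{w}\ket{w}\otimes\bigotimes_{j\in M_w^b}\ket{\Phi}^{E_jR_j}\ket{\perp}^{E'_j}\otimes\bigotimes_{j\notin M_w^b}\ket{\perp}^{E_j}\ket{\Phi}^{E'_jR_j}\,,
\end{align}
where $E_j$ and $E'_j$ are slots of the first and second group. Suppose that we have permutations $\kappa$ of the items and $\varphi$ of the labels with
\begin{align}
\kappa(M_w^0)=M^1_{\varphi(w)}\quad\mathrm{and}\quad g_{\varphi(w)}=g_w\quad\text{for all }w\,.
\end{align}
Applying $\varphi$ to the labels and $\kappa$ to the slots and to $R$ then maps~\eqref{eq:normal} for $b=0$ to~\eqref{eq:normal} for $b=1$. So $\rho_0$ and $\rho_1$ are related by isometries between their local supports. These extend to local unitaries, because both states live on the same space. It remains to give $\kappa$ and $\varphi$.
\begin{itemize}
\item For the pair $AC$, take $B$ as the first group. Then $M_w^0=M_w^1=S_w$, and both permutations are trivial.
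\item For the pair $AB$, take $C$ as the first group. Then $M_w^0=\{x_s\}$ and $M_w^1=\{y_t\}$. Let $\kappa$ exchange $x_i$ and $y_i$ for all $i$, and let $\varphi(s,t)=(t,s)$.
\item For the pair $BC$, take $BC$ as the first group. Then $M_w^0=S_w\cup\{x_s\}$ and $M_w^1=S_w\cup\{y_t\}$. Let $\varphi$ be trivial, and let $\kappa$ be the cycle
\begin{align}
x_N\mapsto x_{N-1}\mapsto\cdots\mapsto x_1\mapsto y_1\mapsto y_2\mapsto\cdots\mapsto y_N\mapsto x_N\,.
\end{align}
It fixes every $z_i$ and maps $\{x_1,\dots,x_s,y_1,\dots,y_{t-1}\}$ onto $\{x_1,\dots,x_{s-1},y_1,\dots,y_t\}$.
\end{itemize}

\emph{Condition (T2).} Take $U=W_{L_B}$. Tracing out $A$ in~\eqref{eq:swap} gives $\rho_1^{BCR}=U\rho_0^{BCR}U^\dagger$. The operators $\rho_0^B$, $\rho_0^{BC}$, $\rho_0^{BR}$ and $\rho_0^{BCR}$ are block diagonal in $L_B$. In block $w$ the first three act trivially on $R_{x_s}R_{y_t}$, so they commute with $U$. In particular $\rho_1^{BR}=\rho_0^{BR}$. Within each block $U$ acts on $R$ alone, so also $\rho_1^{BC}=\rho_0^{BC}$.

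\emph{Costs.} Alice can erase $L_C$ at the start using $L_A$, and Bob can recreate it at the end from $L_B$. Without $L_C$, the state $\rho_0$ is the conveyor state on the items $x_i$, tensored with a state that does not involve $C$. Hence Proposition~\ref{prop:free} applies to $\rho_0$, and so does Proposition~\ref{prop:powers}. The bounds~\eqref{eq:twinq} and~\eqref{eq:twintot} follow from Propositions~\ref{prop:convq} and~\ref{prop:convtot} below.
\end{proof}

Sending $C_0$ redistributes either twin exactly with $\log d$ qubits, so~\eqref{eq:twinq} and~\eqref{eq:twintot} are tight up to terms that do not depend on $d$.

\begin{corollary}[Gap between Entropic Bounds]\label{cor:gap}
Let $\epsilon\in(0,1/2]$, and let $f_-,f_+$ be entropic functions with $f_-\leq q^\epsilon$ and $f_+\geq\qfb^{1-\epsilon}$ on all states. Then there are states $\rho$ with arbitrarily large $|C|$, not depending on $f_\pm$, for which
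\begin{align}
f_-(\rho)\leq0\quad\mathrm{and}\quad f_+(\rho)\geq\log|C|-\frac52\log\frac1\epsilon-4\,.
\end{align}
If instead $f_-\leq\qtot^\epsilon$ and $f_+\geq\qtot^{1-\epsilon}$, then $f_-(\rho)\leq0$ and $f_+(\rho)\geq\log|C|-7\log\frac1\epsilon-10$.
\end{corollary}

\begin{proof}
Take $N=\lfloor\pi/\epsilon\rfloor$, so that $\sin\frac\pi{N+1}\leq\epsilon$. Evaluate $f_-$ on $\rho_0$ and $f_+$ on $\rho_1$, and use $\log d=\log|C|-2\log N$ and $1-(1-\epsilon)^2\geq\epsilon$. Either twin can serve as $\rho$.
\end{proof}

\section{Converse Bounds}\label{sec:converse}

Both converses rest on the counterweight. With $J'=\{y_i,z_i:1\leq i\leq N\}$, every label $w$ satisfies
\begin{align}\label{eq:count}
|S_w\cap J'|=N-1\quad\mathrm{and}\quad\big|(S_w\cup\{c_w^1\})\cap J'\big|=N\,.
\end{align}
However the labels of $\rho_1$ are changed, Bob has to acquire an item of $J'$.

\subsection{Quantum Communication}

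\begin{proposition}[Converse Quantum Communication with Feedback]\label{prop:convq}
Let $0\leq k\leq n$. Consider a protocol for $\rho_0^{\otimes(n-k)}\otimes\rho_1^{\otimes k}$ with arbitrary entanglement and feedback, in which Alice sends $q$ qubits in total. Its fidelity satisfies $F\leq2^qd^{-k}$.
\end{proposition}

\begin{proof}
Let $R'=\bigotimes_{j\in J'}R_j$. We have $\Phi^{B_jR_j}\leq d^2\,\Phi^{B_j}\otimes\pi^{R_j}$. Using this in each block of $\rho_1^{R'B}$, together with~\eqref{eq:count}, gives
\begin{align}\label{eq:initial}
\rho_1^{R'B}\leq d^{2(N-1)}\,\pi^{R'}\otimes\rho_1^B\,.
\end{align}
The projector
\begin{align}
\Lambda:=\sum_w\proj{w}^{L_B}\otimes\Phi^{C_0R_{y_t}}\otimes\bigotimes_{j\in S_w\cap J'}\Phi^{B_jR_j}
\end{align}
on $R'BC$ satisfies $\Lambda\ket{\rho_1}=\ket{\rho_1}$. Each of its blocks tests $N$ maximally entangled pairs, so $\Tr_{R'}[\Lambda\,\pi^{R'}]\leq d^{-2N}I$.

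Let $\theta$ be the output, restricted to the registers $R'BC$ of the $k$ copies of $\rho_1$. For some state $\hat\sigma$ on Bob's registers,
\begin{align}
F^2&\leq\Tr\big[\Lambda^{\otimes k}\theta\big]\\
&\leq4^qd^{2k(N-1)}\Tr\big[\Lambda^{\otimes k}\big((\pi^{R'})^{\otimes k}\otimes\hat\sigma\big)\big]\\
&\leq4^qd^{-2k}\,.
\end{align}
The first inequality holds because the target passes the test with certainty. The second is Lemma~\ref{lem:domination} applied to~\eqref{eq:initial}. The third is the bound on the partial trace of $\Lambda$.
\end{proof}

The case $n=k=1$ gives~\eqref{eq:twinq}. The general case shows that intermediate costs occur as well. The states $\rho_0^{\otimes(n-k)}\otimes\rho_1^{\otimes k}$ for $k=0,\dots,n$ are all twins of each other. Once $N\geq\pi\sqrt n/\epsilon$, the cost of the $k$-th one at error $\epsilon$ lies between $k\log d-\frac12\log\frac1{1-\epsilon^2}$ and $k\log d$.

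\subsection{Total Resource Consumption}

\begin{proposition}[Converse Total Resources]\label{prop:convtot}
Consider a protocol for $\rho_1$ that starts with $e_{\mathrm{in}}$ ebits, returns $e_{\mathrm{out}}$ ebits, and exchanges $q$ qubits, counting both directions. With $e=e_{\mathrm{in}}-e_{\mathrm{out}}$, its fidelity satisfies $F^2\leq N^4\,2^{e+q}/d$.
\end{proposition}

\begin{proof}
Let $V$ be the overall isometry of the protocol, and write~\eqref{eq:twins} as $\ket{\rho_1}=\sum_wg_w\ket{\beta_w}$ with unit vectors $\ket{\beta_w}$. By Uhlmann's theorem there is a unit vector $\ket{\xi}$ on the discarded registers such that
\begin{align}\label{eq:branches}
F\leq\sum_{v,w}g_vg_w\Big|\big(\bra{\beta_v}\bra{\Phi_{\mathrm{out}}}\bra{\xi}\big)V\big(\ket{\beta_w}\ket{\Phi_{\mathrm{in}}}\big)\Big|\,.
\end{align}
Fix $v$ and $w$. Consider the cut that puts $R_j$ on Bob's side for $j\in S_w$, and on Alice's side otherwise. The vector $\ket{\beta_w}\ket{\Phi_{\mathrm{in}}}$ has Schmidt rank $2^{e_{\mathrm{in}}}$ across it. A message $Q$ multiplies the rank by at most $|Q|$, so after $V$ it is at most $2^{e_{\mathrm{in}}+q}$.

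By~\eqref{eq:count}, in the target branch $\ket{\beta_v}$ Bob holds an item outside $S_w$. This is a maximally entangled pair across the cut. Hence all squared Schmidt coefficients of $\ket{\beta_v}\ket{\Phi_{\mathrm{out}}}\ket{\xi}$ are at most $2^{-e_{\mathrm{out}}}/d$. The squared overlap of a vector with a unit vector of Schmidt rank $r$ is at most the sum of its $r$ largest squared Schmidt coefficients. So each overlap in~\eqref{eq:branches} is at most $\sqrt{2^{e+q}/d}$. Finally, $\sum_wg_w\leq N$ by the Cauchy--Schwarz inequality.
\end{proof}

This gives~\eqref{eq:twintot} and completes the proof of Theorem~\ref{th:twins}.

\subsection{Tensor Powers}

A small error in Theorem~\ref{th:twins} takes a long conveyor. In the iid setting the shortest one already separates the twins.

\begin{theorem}[Second Order and Strong Converse Exponent]\label{th:iid}
Let $\rho_0,\rho_1$ be the twins~\eqref{eq:twins} with $N=2$ and any $d\geq2$. For all $n$ and all $\epsilon\in(0,1)$,
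\begin{align}
q^\epsilon(\rho_0^{\otimes n})&\leq n\log d-\lfloor\epsilon^2\sqrt n/2\rfloor\log d\,,\\
\qfb^\epsilon(\rho_1^{\otimes n})&\geq n\log d-\frac12\log\frac1{1-\epsilon^2}\,.
\end{align}
Moreover, suppose that Alice may send $k\log d$ qubits, for an integer $0\leq k\leq n$. Then a one-message protocol achieves fidelity at least $2^{-(n-k)}$ for $\rho_0^{\otimes n}$, while no protocol with entanglement and feedback exceeds $d^{-(n-k)}$ for $\rho_1^{\otimes n}$.
\end{theorem}

\begin{proof}
Both statements on $\rho_1$ follow from Proposition~\ref{prop:convq}. The first statement on $\rho_0$ follows from Proposition~\ref{prop:powers}. For the second, send $C_0$ for $k$ copies and use Proposition~\ref{prop:free} for the others, each with fidelity at least $\cos(\pi/3)=1/2$.
\end{proof}

Since $\rho_0^{\otimes n}$ and $\rho_1^{\otimes n}$ are twins, no entropic function approximates the cost of all iid sources to within $o(\sqrt n)$. For $d\geq3$ the strong converse exponents of the twins differ at every rate below $\log d$, by a factor of at least $\log d$. So no entropic function gives that exponent in general.

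\section{Optimized Achievability Bounds}\label{sec:optimized}

Lemma~\ref{lem:entropic} does not cover expressions that optimize over states of $BCR$ and use several marginals of the optimizer. We now treat three such families. Recall that the conveyor state $\psi$ has $|C|=d$, and that $q^\epsilon(\psi)=0$ as soon as $N\geq\pi/\epsilon$.

\subsection{Markov Chain Bounds}

A state $\sigma^{BCR}$ is a Markov chain if $I(C;R|B)_\sigma=0$. Define
\begin{align}\label{eq:markovbound}
M^{\eta,\delta}(\rho):=\frac12\inf_{\omega,\sigma}\Big[D_{\max}(\omega^{BCR}\|\sigma^{BCR})-D_H^\delta(\omega^{BC}\|\sigma^{BC})\Big]\,,
\end{align}
where $\omega$ ranges over states with $P(\omega,\rho^{BCR})\leq\eta$, and $\sigma$ over Markov chains whose support contains that of $\omega$.

The bound of~\cite[Theorem 1.1]{ABJNT23}, for error $10\sqrt\eta$, is this expression with $\delta=\eta$, a restricted set of Markov chains, and an additive term $O(\log(1/\eta))$. The bound of~\cite{AJW18}, as stated in~\cite[Theorem 2.11]{ABJNT23} for error $9\eta$, likewise has $\delta=\eta^2$ and $\sigma=\omega^{BR}\otimes\sigma^C$. Both are at least $M^{\eta,\delta}$, and both have $\eta+\delta\leq1/5$ whenever their error is below one.

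\begin{theorem}[Markov Chain Bounds on the Conveyor State]\label{th:markov}
For all $d,N\geq2$ and all $\eta,\delta\geq0$ with $\eta+\delta\leq1/5$, we have $M^{\eta,\delta}(\psi)\geq\log|C|-5$.
\end{theorem}

\begin{proof}
Fix $\omega$ and $\sigma$ as in~\eqref{eq:markovbound}, and let $\lambda=2^{D_{\max}(\omega\|\sigma)}$. Let $T$ be an optimal test on $BC$ and $\mu=\Tr[T\sigma^{BC}]$, which is positive. We have to show that $\lambda\mu\geq2^{-10}d^2$. Note that $\Tr[(I-T)\psi^{BC}]\leq\delta+\eta\leq1/5$.

Let $\ket{\psi_s}$ be the $s$-th term of $\ket{\psi}$, including its amplitude. Let $Q_s$ be the projector onto the support of $\psi_s^B$, which has rank $d^{s-1}$. The $Q_s$ are mutually orthogonal, and
\begin{align}
\psi_s^{BC}=r_s\,Q_s\otimes I^C\quad\text{with }r_s=g_s^2d^{-s}\,,\qquad\psi^{BC}=\sum_s\psi_s^{BC}\,.
\end{align}
The projectors $\Lambda_s=Q_s\otimes\Phi^{CR_s}$ satisfy $\Lambda_s\ket{\psi}=\ket{\psi_s}$. Apply Lemma~\ref{lem:cut} to $\sigma$ with threshold $32\mu r_s$, call the resulting operators $P_s$ and $Z_s$, and put $K=\sum_s\Lambda_sP_s$. Then
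\begin{align}\label{eq:Ksigma}
\Tr[K\sigma K^\dagger]=\sum_s\Tr[\Lambda_sP_s\sigma P_s]\leq\sum_s\frac1d\Tr[Q_sZ_s^B]\leq\sum_s64\mu r_sd^{s-2}=\frac{64\mu}{d^2}\,.
\end{align}
The first equality is by orthogonality of the $\Lambda_s$. The two inequalities use Lemma~\ref{lem:cut} and $\Tr_C\Phi^{CR_s}=I/d$.

Next we show that $K^\dagger$ nearly fixes $\ket{\psi}$, by comparing with $T$ in the manner of Nussbaum and Szko\l a~\cite{NS09}. We have
\begin{align}
\big\|\ket{\psi}-K^\dagger\ket{\psi}\big\|
&=\Big(\sum_sr_s\|(I-P_s)Q_s\|_2^2\Big)^{1/2}\\
&\leq\Big(\sum_sr_s\|(I-T)Q_s\|_2^2\Big)^{1/2}+\Big(\sum_sr_s\|(I-P_s)TQ_s\|_2^2\Big)^{1/2}\\
&\leq\Tr\big[(I-T)^2\psi^{BC}\big]^{1/2}+\Big(\frac1{16\mu}\Tr\big[T^2\sigma^{BC}\big]\Big)^{1/2}\\
&\leq\frac1{\sqrt5}+\frac14<0.7\,,
\end{align}
where the Hilbert--Schmidt norms are taken on $BC$. The equality holds because the vectors $(I-P_s)\ket{\psi_s}$ are orthogonal on $L_A$. The first inequality is the triangle inequality. The second uses $r_s(I-P_s)\leq\sigma^{BC}/(16\mu)$ from Lemma~\ref{lem:cut}, and $\sum_sQ_s\leq I$. The third uses $0\leq T\leq I$.

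By Uhlmann's theorem, after enlarging $A$ if necessary, $\omega$ has a purification with $\langle\psi|\omega\rangle\geq\sqrt{1-\eta^2}>0.97$. Hence $\|K\ket{\omega}\|\geq|\bra{\psi}K\ket{\omega}|>1/4$. With $\omega\leq\lambda\sigma$ and~\eqref{eq:Ksigma}, this gives $1/16\leq64\lambda\mu/d^2$.
\end{proof}

\subsection{Smoothed Subadditive Measures}

For trivial $B$, the cost is obtained, up to small additive terms, by minimizing the subadditive function $\frac12I_{\max}(R:C)$ over a ball~\cite{BCR11}. We show that with side information no choice of function makes this work. For a function $f$ of states on $BCR$, let
\begin{align}
f^\eta(\rho):=\inf\big\{f(\omega):\omega\text{ a state on }BCR,\ P(\omega,\rho^{BCR})\leq\eta\big\}\,.
\end{align}

\begin{theorem}[Smoothed Subadditive Measures]\label{th:subadd}
Let $f$ take values in $\mathbb R\cup\{\infty\}$. Suppose that there are $\epsilon_0,\eta_0\in[0,1)$ such that, for every state $\omega^{BCR}$,
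\begin{align}\label{eq:hyp}
f(\omega^{\otimes n})\leq nf(\omega)+o(n)\quad\mathrm{and}\quad\qfb^{\epsilon_0}(\omega^{\otimes n})\leq f^{\eta_0}(\omega^{\otimes n})+o(n)\,.
\end{align}
Then for every $\eta\in[0,1)$, every $N\geq2$ and every $d\geq2$ that is a power of two,
\begin{align}\label{eq:subadd}
f^\eta(\psi)\geq(1-\eta^2)\log d-\log\log d-\log N-4\,.
\end{align}
\end{theorem}

\begin{proof}
Since $f^{\eta_0}\leq f$, the hypotheses and the strong converse~\eqref{eq:strong} give $f(\omega)\geq\frac12I(C;R|B)_\omega$ for all $\omega$. Now let $P(\omega,\psi^{BCR})\leq\eta$, and write $B=L_BB'$. By the chain rule and the definition of the squashed entanglement (see the Appendix),
\begin{align}
I(C;R|B)_\omega=I(CL_B;R|B')_\omega-I(L_B;R|B')_\omega\geq2\Esq(CL_B:R)_\omega-2\log N\,.
\end{align}
Let the owner of $CL_B$ measure $L_B$, announce the result $s$ and keep $C$, and let the owner of $R$ keep $R_s$. This uses only local operations and classical communication (LOCC), and it maps $\psi$ to $\Phi$. It therefore maps $\omega$ to a state $\omega'$ with $\bra{\Phi}\omega'\ket{\Phi}\geq1-\eta^2$. The claim follows from the monotonicity of $\Esq$ and Lemma~\ref{lem:squashed}.
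\end{proof}

Fix $N\geq\pi/\epsilon$ and let $d$ grow. Then $q^\epsilon(\psi)=0$, while $f^\eta(\psi)\geq(1-\eta^2-o(1))\log|C|$. So $f^\eta$ is not a lower bound on the cost, even up to constant factors and additive terms $o(\log|C|)$. Restricting the ball, as in partial smoothing, only increases $f^\eta(\psi)$.

The factor $1-\eta^2$ is optimal. The function $f=\frac12I(C;R|B)$ satisfies~\eqref{eq:hyp} with $\eta_0=0$ and any $\epsilon_0\in(0,1)$. The state $(1-\eta^2)\psi^{BCR}+\eta^2\psi^{BR}\otimes\pi^C$ lies in the ball, and by concavity of $H(C|BR)$ it has $f\leq(1-\eta^2)\log d$.

\subsection{Conditional Max-Information}

The measure proposed in~\cite[Section 6]{BCT16}, following~\cite{BSW15}, is
\begin{align}\label{eq:imax}
I_{\max}(C;R|B)_\rho:=D_{\max}\Big(\rho^{BCR}\Big\|(\rho^{BR})^{1/2}(\rho^B)^{-1/2}\rho^{BC}(\rho^B)^{-1/2}(\rho^{BR})^{1/2}\Big)\,,
\end{align}
with inverses taken on the support. Let $I_{\max}^\eta(C;R|B)$ be its infimum over the ball of radius $\eta$. Theorem~\ref{th:subadd} leaves open that this could at least be an upper bound on the cost. It is not.

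\begin{theorem}[Collapse under Smoothing]\label{th:imax}
\mbox{}
\begin{enumerate}
\item[(i)] For every $d\geq2$ that is a power of two, there is a state $\rho^{BCR}$ with $|C|=d$ and $I(C;R|B)_\rho\geq2\log d-\log\log d-4$, such that for all $n$ and all $\eta\in(0,1)$,
\begin{align}
I_{\max}^\eta(C^n;R^n|B^n)_{\rho^{\otimes n}}\leq2\log(1/\eta)\,.
\end{align}
\item[(ii)] Every state $\rho^{BCR}$ satisfies $I_{\max}^\eta(C;R|B)_\rho\leq2\log(1/\eta)$ for all $\eta\in(0,1)$, after $B$ and $R$ are embedded in spaces of dimensions $|B|(|R|+1)$ and $|R|+1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $d=2^\ell$ and $B\cong C\cong\mathbb C^d$. Let $\mathcal G$ be the Clifford group on $\ell$ qubits modulo phases, which is a unitary $2$-design~\cite{DLT02}. For a state $\tau$ on $\mathbb C^d$ put
\begin{align}\label{eq:ensemble}
\rho_\tau:=\frac1{|\mathcal G|}\sum_{V\in\mathcal G}\proj{V}^R\otimes\proj{\tau_V}^{BC}\,,\qquad\ket{\tau_V}:=\sqrt d\,\big(V\tau^{1/2}V^\dagger\otimes I\big)\ket{\Phi}\,.
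\end{align}
Averaging over conjugation by $V$ maps every operator to a multiple of the identity. Hence $\rho_\tau^B=\pi^B$, and $\ket{\Phi}$ is an eigenvector of $\rho_\tau^{BC}$ with eigenvalue $p_\tau=(\Tr\tau^{1/2})^2/d$. So $\rho_\tau^{BC}\geq p_\tau\Phi$, and the second argument in~\eqref{eq:imax} is at least
\begin{align}
p_\tau d\,(\rho_\tau^{BR})^{1/2}\,\Phi^{BC}\,(\rho_\tau^{BR})^{1/2}=p_\tau\rho_\tau\,.
\end{align}
It follows that
\begin{align}\label{eq:ptau}
I_{\max}(C;R|B)_{\rho_\tau}\leq\log(1/p_\tau)\,.
\end{align}
This argument applies equally to the group $\mathcal G^n$ and states on $(\mathbb C^d)^{\otimes n}$.

Let $p=2^{-\lceil\log\ell\rceil}$, let $\tau$ be completely mixed on a subspace of dimension $pd$, and put $\rho=\rho_\tau$. Then $p_\tau=p$, and the $2$-design property gives $\rho^{BC}=p\Phi+(1-p)(I-\Phi)/(d^2-1)$. Since $H(BC|R)_\rho=0$,
\begin{align}
I(C;R|B)_\rho&=H(BC)_\rho-H(B)_\rho+H(B|R)_\rho\\
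&\geq(1-p)\log(d^2-1)+\log p\geq2\ell-\log\ell-4\,.
\end{align}

Now $\rho^{\otimes n}$ is the state~\eqref{eq:ensemble} for $\mathcal G^n$ and $\tau^{\otimes n}$. Let $\omega$ be the one for $\tilde\tau=(1-\eta^2)\tau^{\otimes n}+\eta^2I/d^n$. Then
\begin{align}
F(\omega,\rho^{\otimes n})=\Tr\big[\tilde\tau^{1/2}(\tau^{\otimes n})^{1/2}\big]\geq\sqrt{1-\eta^2}\quad\mathrm{and}\quad p_{\tilde\tau}\geq\eta^2\,,
\end{align}
and~\eqref{eq:ptau} gives the claim.

(ii) Let $B'\cong B\otimes R$, and enlarge the systems to $\hat B=B\oplus B'$ and $\hat R=R\oplus\mathbb C\ket{\perp}$. Define an isometry from $BR$ to $\hat B\hat R$ by
\begin{align}
W\ket{\xi}:=\sqrt{1-\eta^2}\,\ket{\xi}^{BR}+\eta\,\ket{\xi}^{B'}\ket{\perp}^{\hat R}\,,
\end{align}
and let $\omega=W\rho W^\dagger$. A purification of $\rho$ has overlap $\sqrt{1-\eta^2}$ with its image, so $P(\omega,\rho)\leq\eta$. The two terms of $W$ are orthogonal on $\hat R$. Hence $\omega^{\hat BC}$ is block diagonal, and
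\begin{align}
(\omega^{\hat B})^{-1/2}\omega^{\hat BC}(\omega^{\hat B})^{-1/2}=G\oplus G'\,,
\end{align}
where $G\geq0$ acts on $BC$, and $G'$ is $(\rho^{BR})^{-1/2}\rho^{BCR}(\rho^{BR})^{-1/2}$ read as an operator on $B'C$. We have $W^\dagger(G\oplus G')W\geq\eta^2G'$ and $(\omega^{\hat B\hat R})^{1/2}=W(\rho^{BR})^{1/2}W^\dagger$. The second argument in~\eqref{eq:imax} for $\omega$ is therefore at least $\eta^2W\rho W^\dagger=\eta^2\omega$.
\end{proof}

In part (i) no system is enlarged, and the smoothing leaves the marginals on $B^n$, on $C^n$ and on $R^n$ unchanged. By~\eqref{eq:strong}, the cost per copy is at least $\log d-\frac12\log\log d-2$. Thus no achievable cost, including that of the flattened protocol in~\cite[Section 4]{BCT16}, is bounded by a non-decreasing function of $I_{\max}^\eta$ up to terms sublinear in $n$. Other smoothing conventions that can only lower~\eqref{eq:imax} do not give a bound up to a constant factor either, because~\eqref{eq:ptau} already limits the unsmoothed value to $\log\log d+1$ per copy.

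\section{Conclusion}\label{sec:conclusion}

Two states can share all of their smooth entropies while their one-shot redistribution costs lie at opposite ends of the possible range. The gap between the bounds of~\cite{BCT16} is therefore unavoidable for entropic bounds: in the worst case it is almost $\log|C|$ for one copy, and of order $\sqrt n$ for $n$ copies. Optimizing over Markov chains as in~\eqref{eq:markovbound}, or smoothing a subadditive measure, does not give a tight bound either.

These results do not exclude characterizations that optimize over operations on Bob's side information, such as that of~\cite{ADJ17}. For instance, the fidelity of recovery~\cite{SW15}, which is an endpoint of the family in~\cite{GBT26}, does tell our twins apart. The best fidelity for recovering $C$ from $B$ is at least $\cos\frac\pi{N+1}$ for $\rho_0$, and at most $1/d$ for $\rho_1$ by the proof of Proposition~\ref{prop:convq}. We have not determined whether twins can differ in their cost at zero error, or in their error exponents above the optimal rate.

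\appendix

\section{Miscellaneous Lemmas}

The first lemma is the unsmoothed form of the argument for~\cite[Proposition 2]{BCT16}, which builds on~\cite{BCR11}.

\begin{lemma}\label{lem:domination}
Let $R'$ be part of the reference, and suppose that $\rho^{R'B}\leq\lambda\,\pi^{R'}\otimes\sigma^B$ for a state $\sigma$. Consider a protocol with arbitrary entanglement and feedback in which Alice sends $q$ qubits in total. Then the final state $\theta$ of $R'$ and any of Bob's registers satisfies $\theta\leq4^q\lambda\,\pi^{R'}\otimes\hat\sigma$ for a state $\hat\sigma$.
\end{lemma}

\begin{proof}
An inequality of this form is preserved, with the same constant, when Bob adds his share of the entanglement, applies a channel, or gives up a register. Alice's operations do not change the marginal in question. When Bob receives $Q$, the constant grows by at most $|Q|^2$. Indeed, $\theta^{XQ}\leq|Q|^2\,\theta^X\otimes\pi^Q$ for any state, because the right-hand side is the sum of the conjugates of $\theta^{XQ}$ under all Weyl operators on $Q$.
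\end{proof}

The next lemma removes the large eigenvalues from the $BC$ marginal of a Markov chain.

\begin{lemma}\label{lem:cut}
Let $\sigma^{BCR}$ be a Markov chain and $\vartheta>0$ a threshold. There are a projector $P$ on $BC$ and an operator $Z\geq0$ on $BR$ such that
\begin{align}
I-P\leq\frac2\vartheta\,\sigma^{BC}\,,\qquad P\sigma P\leq Z\otimes I^C\,,\qquad Z^B:=\Tr_RZ\leq2\vartheta I^B\,.
\end{align}
\end{lemma}

\begin{proof}
By~\cite{HJPW04} there is a decomposition $B=\bigoplus_jB_j'\otimes B_j''$ with $\sigma=\bigoplus_jp_j\sigma_j^{RB_j'}\otimes\sigma_j^{B_j''C}$, for probabilities $p_j\geq0$ and states $\sigma_j$. Put
\begin{align}
X=\bigoplus_jp_j\sigma_j^{RB_j'}\otimes I^{B_j''}\,,\qquad Y=\bigoplus_jI^{B_j'}\otimes\sigma_j^{B_j''C}\,,\qquad X^B=\Tr_RX\,.
\end{align}
Then $0\leq Y\leq I$, the operator $Y$ commutes with $X$ and $X^B$, and we have $\sigma=XY$ and $\sigma^{BC}=X^BY$.

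For integers $k\geq0$, let $Y_k$ be the spectral projector of $Y$ for $(2^{-k-1},2^{-k}]$, and let $X_k$ be that of $X^B$ for $[0,2^k\vartheta]$. Let $Y_\infty$ project onto the kernel of $Y$. Define
\begin{align}
P=Y_\infty+\sum_{k\geq0}X_kY_k\,,\qquad Z=\sum_{k\geq0}2^{-k}X_kXX_k\,.
\end{align}
We have $I-P=\sum_k(I-X_k)Y_k$. Each term projects onto a joint spectral subspace of $X^B$ and $Y$ on which $X^BY\geq\vartheta/2$. This is the first claim. The second follows from
\begin{align}
P\sigma P=\sum_k(X_kXX_k)(Y_kY)\leq Z\otimes I^C\,,
\end{align}
as the two factors in each term are positive and commute, and $Y_kY\leq2^{-k}I$. For the third, consider an eigenvector of $X^B$ with eigenvalue $a$. On it, $Z^B$ acts as the sum of those numbers $2^{-k}a$ that are at most $\vartheta$, and this sum is at most $2\vartheta$.
\end{proof}

The squashed entanglement $\Esq(X:Y)_\omega$ is the infimum of $\frac12I(X;Y|E)$ over all extensions of $\omega^{XY}$. It is non-negative and convex, and it does not increase on average under LOCC~\cite{CW04}. It is also at least $-H(X|Y)$. To see this, let $E'$ purify an extension. Then $I(X;Y|E)=H(X|E)+H(X|E')\geq2H(X|EE')=-2H(X|Y)$. We combine these facts with a standard error-detection step from entanglement purification.

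\begin{lemma}\label{lem:squashed}
Let $X$ and $Y$ consist of $\ell\geq1$ qubits each, and let $\gamma=\bra{\Phi}\omega^{XY}\ket{\Phi}$. Then $\Esq(X:Y)_\omega\geq\gamma\ell-\log\ell-4$.
\end{lemma}

\begin{proof}
We may assume $\gamma\geq4^{-\ell}$, since otherwise the bound is negative. Twirling with $V\otimes\bar V$ is an LOCC operation. It produces $u\Phi+(1-u)\pi^{XY}$ with $\gamma-4^{-\ell}\leq u\leq1$.

Let $m=\lceil\log\ell\rceil$ and $k=\ell-m$. Both sides measure their first $m$ qubits in the computational basis and compare the results. These agree with probability $u+v$, where $v=(1-u)2^{-m}\leq1/\ell$. The remaining $k$ pairs are then in a mixture of a maximally entangled state and the completely mixed state, with weights proportional to $u$ and $v$. This mixture has completely mixed marginals and entropy at most $1+2kv/(u+v)$. Hence
\begin{align}
\Esq(X:Y)_\omega\geq(u+v)(k-1)-2kv\geq uk-2\geq\gamma\ell-\ell4^{-\ell}-m-2\,,
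\end{align}
which is at least $\gamma\ell-\log\ell-4$.
\end{proof}

\end{document}
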